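\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\newenvironment{claimproof}{\par\noindent\emph{Proof.}\ }{\hfill$\blacktriangleleft$\par\medskip}

\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tw}{tw}
\DeclareMathOperator{\bag}{bag}
\newcommand{\I}{\mathcal{I}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\eu}{\mathrm{e}}

\title{Fair Distribution of Delivery Orders among Heterogeneous Workers:\\ A Treewidth Dichotomy for Undirected Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

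\begin{abstract}
Delivery workers share a road network, but a road that is cheap for one of them may be expensive for another. We study minimax share (MMS) allocations of delivery orders on a connected undirected graph, where every agent has her own hub and her own positive edge weights, and pays for the shortest tour through her orders. We prove that a class of networks guarantees a constant approximation of MMS, for any number of agents, if and only if it has bounded treewidth. Given a tree decomposition of width $w$, a $(w+5)$-MMS allocation can be found in polynomial time, and no factor below $w$ holds for all networks of treewidth at most $w$. Moreover, \emph{every} network of treewidth $w$ carries an instance that forces a factor $\Omega(\log w)$. We then show that arbitrary networks allow good guarantees when the agents roughly agree. If their weights differ by a factor of at most $\beta$ on each edge, the optimal worst-case factor is $(1+o(1))\ln\beta$ as $\beta\to\infty$, and a factor $\Oh(\log 2\beta)$ is achievable in polynomial time. Finally, we show that the dichotomy fails if the cost of an edge may depend on the direction of travel.
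\end{abstract}

\section{Introduction}

A delivery platform has to divide its orders among workers who experience the same city very differently. A cyclist avoids hills and highways, a driver avoids tolls and narrow streets, and each may start from a different place. When these differences cannot be settled by payments, as in volunteer work, the division itself has to be fair. A standard benchmark is the \emph{minimax share} (MMS): the cost that a worker can secure by dividing the orders herself and receiving the worst bundle.

Hosseini, Narang, and W\k{a}s~\cite{HNW} introduced this problem for unweighted trees, and Hosseini and Schierreich~\cite{HS} mapped its complexity on weighted trees. In both papers all agents have the same cost function. An MMS allocation then exists by definition, and the difficulty is to compute it. Both papers ask what happens on networks with cycles, and the first also asks about heterogeneous costs and multiple hubs.

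With heterogeneous costs, existence becomes the main question. Tour lengths are subadditive, and for general subadditive chores no constant approximation of MMS is possible~\cite{LWZ}. Delivery costs have more structure, however, because all agents travel on one graph. We determine when this common graph is enough to make approximate fairness possible.

\subsection{Our Contribution}

Each agent has her own hub and her own positive weights on the edges of a connected undirected graph $G$. Let $\rho(G)$ be the best approximation of MMS that can be guaranteed on $G$, over all numbers of agents, sets of orders, hubs, and weights. Our lower bounds hold already when, as in~\cite{HNW,HS}, the hub is common and every other vertex is an order.

\paragraph{A Dichotomy for Topologies.}
Our main result is that, for an absolute constant $c>0$ and every $G$,
\[
 c\ln \tw(G)\;\le\;\rho(G)\;\le\;\tw(G)+5,
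\]
where $\tw$ denotes treewidth (Theorems~\ref{thm:tw} and~\ref{thm:every}). Hence a class of networks admits constant-factor MMS allocations exactly when its treewidth is bounded (Corollary~\ref{cor:dichotomy}). As a function of treewidth, the upper bound is optimal up to the additive constant (Theorem~\ref{thm:twlower}), and the lower bound up to the value of $c$ (Corollary~\ref{cor:grids}).

The upper bound comes with a polynomial-time algorithm, given a tree decomposition. Its core is an ordering of the orders that is chosen without looking at any weights, and that every agent can nevertheless cut into cheap intervals. On trees the factor improves to $2$, and in the setting of~\cite{HS} with individual weights it is compatible with their notion of non-wastefulness (Proposition~\ref{prop:trees}).

\paragraph{Bounded Disagreement.}
Street grids have large treewidth, so a guarantee for them needs an assumption on the agents. Suppose that the weights of any two agents differ by a factor of at most $\beta$ on every edge. We show that the optimal worst-case guarantee over all networks is $(1+o(1))\ln\beta$ (Theorem~\ref{thm:sharp}). The upper bound does not depend on the numbers of agents and orders, and the lower bound holds on grids. This sharp bound is an existence result. We also give a deterministic polynomial-time algorithm with guarantee $\Oh(\log 2\beta)$ (Theorem~\ref{thm:betaalg}).

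\paragraph{Direction-Dependent Costs.}
The dichotomy needs symmetric weights. Without symmetry, planar networks of treewidth at most three allow no guarantee for $n$ agents better than the trivial factor $n$ (Proposition~\ref{prop:directed}).

\subsection{Related Work}

For additive chores, a $13/11$-MMS allocation always exists~\cite{HSH}, while no factor below $31/30$ can be guaranteed~\cite{EG}. Closest to our question is the work of Li, Wang, and Zhou~\cite{LWZ}. For $n$ agents and $m$ chores with monotone subadditive costs, they prove that a $\min\{n,\lceil\log_2 m\rceil\}$-MMS allocation exists, and that the factor $n$ can be necessary even for submodular costs. Li et al.~\cite{LLMW} add bounds in terms of the number of distinct cost functions. To our knowledge, these were the best guarantees available for heterogeneous delivery costs. Constant factors are known for costs arising from bin packing and scheduling~\cite{LWZ}, and from vertex cover~\cite{WL}.

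We use two ideas from~\cite{LWZ}: hard instances in which each agent groups the chores by a different coordinate, and greedy covering by the agents' own bundles. We make the former smaller by random sampling, as in Feige's partition systems~\cite{Feige}, and realize them inside a given graph.

For identical agents, computing the minimax share is min-max vehicle routing. It has a constant-factor approximation by tour splitting~\cite{FHK}, a technique we also use, and an approximation scheme on trees~\cite{BP}. Routing with different vehicle speeds~\cite{GMNR,Li} rescales one common metric, which does not affect MMS ratios. Universal tours~\cite{JLNRS} fix the metric and vary the orders, whereas our ordering has to work for all weights at once. Finally, in chore division on graphs~\cite{BCL,XQH} the bundles must be connected. In our model the graph determines the costs and every bundle is feasible.

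\section{Preliminaries}

We write $[k]=\{1,\dots,k\}$. An \emph{interval} of a linearly ordered set is a set of consecutive elements.

\paragraph{Graph Theory.}
A \emph{topology} is a finite connected undirected graph $G=(V,E)$ with at least three vertices. A \emph{tree decomposition} of $G$ is a tree $\T$ with a set $\bag(x)\subseteq V$ for each node $x$, such that both ends of each edge lie in a common bag, and the nodes whose bags contain a given vertex form a non-empty subtree. Its \emph{width} is the largest bag size minus one. The \emph{treewidth} $\tw(G)\ge1$ is the least possible width. A graph $H$ is a \emph{minor} of $G$ if its vertices can be represented by disjoint connected \emph{branch sets} in $G$, with an edge between the branch sets of any two adjacent vertices.

\paragraph{Distribution of Delivery Orders.}
An \emph{instance} $\I$ consists of a topology $G$, a set $O\subseteq V$ of $m\ge2$ \emph{orders}, and agents $1,\dots,n$. Agent $i$ has a \emph{hub} $h_i\in V$ and weights $\omega_i\colon E\to\mathbb{Q}_{>0}$, with shortest-path metric $\dist_i$. For $X\subseteq O$, we let $\cost_i(X)$ be half the least $\omega_i$-length of a closed walk that visits $h_i$ and all of $X$. This function is monotone and subadditive. An \emph{allocation} $\pi=(\pi_1,\dots,\pi_n)$ is a partition of $O$ into possibly empty \emph{bundles}. An instance is \emph{standard} if all agents have the same hub $h$ and $O=V\setminus\{h\}$. The model of~\cite{HS} consists of the standard instances on trees with identical weights.

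\paragraph{Fairness.}
Each agent evaluates her share with her own costs.

\begin{definition}
The \emph{minimax share} of agent $i$ is $\mu_i=\min_\pi\max_{j\in[n]}\cost_i(\pi_j)$. An allocation $\pi$ is \emph{$\alpha$-MMS} if $\cost_i(\pi_i)\le\alpha\mu_i$ for every $i$. We let $\rho(\I)$ be the least $\alpha$ for which $\I$ has an $\alpha$-MMS allocation, and $\rho(G)$ the supremum of $\rho(\I)$ over all instances with topology $G$.
\end{definition}

Let $r_i=\max_{v\in O}\dist_i(h_i,v)$. Monotonicity and subadditivity give
\begin{equation}\label{eq:basic}
 r_i\le\mu_i\qquad\text{and}\qquad\cost_i(O)\le n\mu_i .
\end{equation}
In particular, every allocation is $n$-MMS.

\paragraph{Efficiency.}
An allocation is \emph{Pareto optimal} if no other allocation lowers the cost of one agent without raising the cost of another. An $\alpha$-MMS allocation of least total cost is Pareto optimal, so all our existence results are compatible with Pareto optimality. We do not claim that our algorithms achieve it. In a standard instance on a tree rooted at $h$, an allocation is \emph{non-wasteful}~\cite{HS} if the agent servicing an order $v$ always services a leaf of the subtree rooted at $v$.

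\subsection{Basic Observations}

We need two classical tools. The first is tour splitting~\cite{FHK}. The \emph{length} of a sequence of orders in a metric is the sum of the distances between consecutive terms.

\begin{lemma}\label{lem:split}
For every positive integer $p$, a sequence of length $L$ can be cut into at most $p$ segments of length at most $L/p$. A segment of $\dist_i$-length $\ell$ costs agent $i$ at most $r_i+\ell/2$.
\end{lemma}
\begin{proof}
Place each order on $[0,L]$ at the length of the prefix ending in it, and cut $[0,L]$ into $p$ equal parts. To service a segment, walk from the hub to its first order, follow it, and return.
\end{proof}

The second is a discrete moving-knife procedure~\cite{DS}; see~\cite{BCL} for chores on a path.

\begin{lemma}\label{lem:knife}
Suppose that $O$ is linearly ordered and that each agent cuts it into at most $n$ intervals. Then we can find in polynomial time an allocation in which every agent's bundle is contained in one of her own intervals.
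\end{lemma}
\begin{proof}
Identify $O$ with $[m]$, and let $0=c_{i,0}\le\dots\le c_{i,n}=m$ be the cut points of agent $i$. Put $z_0=0$. For $j=1,\dots,n$, choose a remaining agent $i$ with the largest $c_{i,j}$, set $z_j=\max\{z_{j-1},c_{i,j}\}$, give her $(z_{j-1},z_j]$, and remove her. The choice in the preceding step ensures $c_{i,j-1}\le z_{j-1}$. Thus her bundle is contained in $(c_{i,j-1},c_{i,j}]$. Since $z_n=m$, all orders are allocated.
\end{proof}

\section{Topologies of Small Treewidth}\label{sec:upper}

By Lemma~\ref{lem:knife}, it suffices to find one ordering of $O$ that every agent can cut into $n$ cheap intervals. On a tree this is easy, because one tour is optimal for all weights.

\begin{proposition}\label{prop:trees}
If $G$ is a tree, a $2$-MMS allocation can be found in polynomial time. If the instance is standard, the allocation can also be made non-wasteful.
\end{proposition}
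\begin{proof}
List $O$ in depth-first order. The orders below any edge are consecutive. Hence following the list crosses an edge at most twice, and only if the edge separates two orders. Every closed walk through $O$ crosses each such edge at least twice. So the list has $\dist_i$-length at most $2\cost_i(O)\le 2n\mu_i$. By Lemma~\ref{lem:split}, agent $i$ can cut it into at most $n$ intervals of cost at most $2\mu_i$, and Lemma~\ref{lem:knife} applies.

In a standard instance, we then reassign each inner order to an agent who services a leaf below it, as in~\cite[Theorem~2]{HS}. That agent already passes through the order, so no cost increases.
\end{proof}

In a graph with cycles, the agents may want to visit the same orders in entirely different sequences. We therefore use the ordering only to define the bundles, and let each agent find her own way through them.

\begin{theorem}\label{thm:tw}
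Given an instance and a tree decomposition of its topology of width $w$, we can find in polynomial time an allocation $\pi$ such that, for every agent $i$,
\[
 \cost_i(\pi_i)\;\le\;(w+1)\,r_i+\frac{4\cost_i(O)}{n}\;\le\;(w+5)\,\mu_i .
\]
\end{theorem}
\begin{proof}
We first define the ordering. We then show that any $n$ consecutive intervals are cheap on average, for any weights. A greedy procedure turns this into a partition in which every interval is cheap.

Root the decomposition. For each order $v$, attach a new leaf $\ell_v$ with bag $\{v\}$ to a node whose bag contains $v$. Replace each node that has more than two children by a binary tree of copies of it. We obtain a decomposition $\T$ of width $w$ and maximum degree at most three. Order $O$ according to the appearance of the leaves $\ell_v$ in a depth-first traversal of $\T$. The orders whose leaves lie below any given node then form an interval.

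\begin{claim}\label{clm:labels}
Let $u_0<u_1<\dots<u_n$ be orders, and let $I_j$ be the closed interval $[u_{j-1},u_j]$ for $j\in[n]$. There are label sets $\Lambda(v)\subseteq\{0,\dots,n\}$, $v\in V$, each of size at least two, such that
\begin{enumerate}
 \item[(i)] $j\in\Lambda(v)$ whenever $v\in I_j$;
 \item[(ii)] $|\Lambda(u)\cap\Lambda(v)|\ge2$ for every edge $uv\in E$;
 \item[(iii)] $\sum_{v\in V}(|\Lambda(v)|-2)\le(w+1)(n-1)$.
\end{enumerate}
\end{claim}
\begin{claimproof}
Call the leaves $\ell_{u_0},\dots,\ell_{u_n}$ \emph{marked}, and let $K$ be the minimal subtree of $\T$ containing them. It has $n+1$ leaves, and so exactly $n-1$ nodes of degree three, which we call \emph{junctions}. For $j\in[n]$, let $P_j$ be the path from $\ell_{u_{j-1}}$ to $\ell_{u_j}$. Let $P_0$ be the path from $\ell_{u_n}$ to $\ell_{u_0}$. The marked leaves below an edge of $K$ form a non-empty proper consecutive block. The cyclic sequence of marked leaves enters and leaves this block once, so every edge of $K$ lies on exactly two of $P_0,\dots,P_n$.

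For a node $x$ of $K$, let $\Phi(x)=\{j:x\in P_j\}$. The paths end only at leaves, so $|\Phi(x)|=3$ at junctions and $|\Phi(x)|=2$ elsewhere. For a node $x$ outside $K$, put $\Phi(x)=\Phi(y)$, where $y$ is the node of $K$ nearest to $x$. This $y$ has a neighbor outside $K$, so it is not a junction. Thus, in all of $\T$, the junctions have three labels, the other nodes have two, and adjacent nodes share at least two labels.

Let $\Lambda(v)$ be the union of $\Phi(x)$ over all nodes $x$ with $v\in\bag(x)$. Property (ii) holds because the ends of an edge share a bag. For (iii), list the nodes whose bags contain $v$ so that each node after the first is adjacent to an earlier one. Each such later node $x$ adds at most $|\Phi(x)|-2$ new labels. Hence $|\Lambda(v)|-2$ is at most the number of junctions whose bags contain $v$. Summing over $v$ gives (iii).

For (i), we show that $j\in\Phi(\ell_v)$. This is clear if $v$ is an end of $I_j$, so let $u_{j-1}<v<u_j$. The lowest common ancestor $z$ of $\ell_{u_{j-1}}$ and $\ell_{u_j}$ lies on $P_j$ and is an ancestor of $\ell_v$. The node $y$ of $K$ nearest to $\ell_v$ therefore lies on the path from $\ell_v$ up to $z$. Like every node of $K$, the node $y$ is an ancestor of a marked leaf. The orders below $y$ form an interval containing $v$, so this interval contains $u_{j-1}$ or $u_j$. Thus $y$ lies on the path from $\ell_{u_{j-1}}$ or $\ell_{u_j}$ up to $z$, which is part of $P_j$.
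\end{claimproof}

Fix an agent $i$. Compute a minimum spanning tree of the metric space $(O,\dist_i)$, replace its edges by shortest paths, and take a spanning tree $T$ of their union. Then $T$ is a subgraph of $G$ containing $O$, and its weight $\tau$ is at most $2\cost_i(O)$. For $X\subseteq O$, define
\[
 s(X)=\min_{F\subseteq E(T)}\Big(\omega_i(F)+r_i\cdot\#\{\text{components of }(V(T),F)\text{ that meet }X\}\Big).
\]
We have $\cost_i(X)\le s(X)$. Indeed, for each counted component, the agent can walk to one of its orders, traverse each of its edges twice, and return to the hub.

The value $s(X)$ can be computed by dynamic programming. Root $T$. Let $g(v)$ be the optimum for the subtree at $v$, and let $f(v)$ be the optimum when the component of $v$ is exempt from the charge $r_i$. With sums over the children $u$ of $v$,
\[
 f(v)=\sum_u\min\{g(u),\,\omega_i(uv)+f(u)\},\qquad
 g(v)=\begin{cases}r_i+f(v)&\text{if }v\in X,\\ \min\{r_i+f(v),\sum_u g(u)\}&\text{otherwise.}\end{cases}
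\]

\begin{claim}\label{clm:sum}
For intervals $I_1,\dots,I_n$ as in Claim~\ref{clm:labels}, we have $\sum_{j=1}^n s(I_j)\le2\tau+(w+1)nr_i$.
\end{claim}
\begin{claimproof}
Using (ii), give each edge of $T$ exactly two labels common to its ends. For $j=0,\dots,n$, let $V_j$ and $F_j$ be the sets of vertices and edges of $T$ that carry label $j$. The forest $(V_j,F_j)$ has $|V_j|-|F_j|$ components, and for $j\ge1$ it contains $I_j$ by (i). Adding the non-negative term for $j=0$, we obtain
\begin{align*}
 \sum_{j=1}^n s(I_j)&\le\sum_{j=0}^n\Big(\omega_i(F_j)+r_i\big(|V_j|-|F_j|\big)\Big)\\
 &=2\tau+r_i\Big(\sum_{v\in V(T)}|\Lambda(v)|-2\big(|V(T)|-1\big)\Big)
 \;\le\;2\tau+r_i\big(2+(w+1)(n-1)\big),
\end{align*}
where the last step uses (iii). The claim follows since $w\ge1$.
\end{claimproof}

Put $q=2\tau/n+(w+1)r_i$. Let $u_0$ be the first order. Given $u_{j-1}$, let $u_j$ be the first later order with $s([u_{j-1},u_j])>q$, and stop if there is none. By Claim~\ref{clm:sum}, the last order $u_p$ chosen in this way has $p\le n-1$. Cut $O$ immediately before each of $u_1,\dots,u_p$. Each of the at most $n$ resulting intervals $X$ satisfies $s(X)\le q$, by the choice of the $u_j$ and because $s(\{v\})\le r_i$ for every order $v$.

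We do this for every agent and apply Lemma~\ref{lem:knife}. The stated bounds follow from $\tau\le2\cost_i(O)$ and~\eqref{eq:basic}.
\end{proof}

An optimal tree decomposition can be computed in time $f(\tw(G))\cdot|V|$ for a computable function $f$~\cite{Bod}, which gives the following.

\begin{corollary}
A $(\tw(G)+5)$-MMS allocation always exists, and finding one is fixed-parameter tractable with respect to $\tw(G)$.
\end{corollary}

\section{Topologies of Large Treewidth}\label{sec:lower}

In our hard instances, each agent divides the network into $n$ \emph{lanes}. Moving within a lane is cheap for her, and entering a lane is expensive. Fairness fails when the agents' lanes are unrelated.

\begin{definition}
A \emph{lane system} in $G$ with hub $h$ consists of pairwise disjoint connected vertex sets $Z,L_1,\dots,L_n$ such that $h\in Z$ and each lane $L_\ell$ has a neighbor in $Z$. The pair $(G,h)$ is \emph{$(n,t)$-switchable} if there are vertices $y_1,\dots,y_t$ such that, for every $f\colon[t]\to[n]$, some lane system has $y_s\in L_{f(s)}$ for all $s\in[t]$.
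\end{definition}

\begin{lemma}\label{lem:lanes}
Let $0\le a<n$ be integers, and let $(G,h)$ be $(n,t)$-switchable with $t\ge n^2(1-a/n)^{-n}$. For every positive integer $B$, there is a standard instance $\I$ on $G$ with hub $h$, with $n$ agents, and with weights in $\{1,B,2B\}$, such that
\[
 \rho(\I)\ge(a+1)\,\frac{B}{B+|V|}.
\]
\end{lemma}
\begin{proof}
Choose $x^1,\dots,x^t\in[n]^n$ independently and uniformly at random. Given sets $A_1,\dots,A_n\subseteq[n]$ of size at most $a$, say that $x^s$ \emph{escapes} them if $x^s_i\notin A_i$ for all $i$. This has probability at least $(1-a/n)^n$, so no vector escapes with probability at most $\eu^{-n^2}$. There are at most $2^{n^2}$ choices of the sets. We can therefore fix the vectors so that every choice is escaped by one of them.

For agent $i$, take a lane system with $y_s\in L_{x^s_i}$ for all $s$. Since $G$ is connected, we can extend its sets, one adjacent vertex at a time, until they partition $V$. Let $\omega_i$ be $1$ on edges inside one set, $B$ on edges between $Z$ and a lane, and $2B$ on edges between two lanes. Each $Z\cup L_\ell$ has a spanning tree of weight at most $B+|V|$, so $\mu_i\le B+|V|$.

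A closed walk from $h$ crosses the boundary of each lane it visits at least twice. The weight of an edge is at least $B$ times the number of lane boundaries containing it. Hence a bundle that meets $a+1$ lanes of agent $i$ costs her at least $(a+1)B$.

Given an allocation $\pi$, let $A_i$ be the set of indices of the lanes of agent $i$ that meet $\pi_i$. If all $A_i$ had size at most $a$, some $x^s$ would escape them, and the order $y_s$ would belong to no bundle. So some agent pays at least $(a+1)B$.
\end{proof}

This already shows that only the additive constant in Theorem~\ref{thm:tw} can be improved.

\begin{theorem}\label{thm:twlower}
For every positive integer $w$ and every $\varepsilon>0$, there is a standard instance $\I$ with $w$ agents, on a topology of treewidth at most $w$, with $\rho(\I)\ge w-\varepsilon$.
\end{theorem}
\begin{proof}
Let $t=w^{w+2}$, and let $G$ be the complete bipartite graph with sides $\{c_1,\dots,c_w\}$ and $\{h,y_1,\dots,y_t\}$. Its treewidth is at most $w$. The sets $Z=\{h\}$ and $L_\ell=\{c_\ell\}\cup\{y_s:f(s)=\ell\}$ show that $(G,h)$ is $(w,t)$-switchable. Apply Lemma~\ref{lem:lanes} with $a=w-1$ and large $B$.
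\end{proof}

To treat all graphs, we construct lanes in a grid. There the lanes cannot cross, but they can shift sideways together so that any one of them passes through a prescribed vertex.

\begin{lemma}\label{lem:grid}
If the grid with $2n-1$ rows and $2t(n+1)$ columns is a minor of a topology $G$, then $(G,h)$ is $(n,t)$-switchable for every $h\in V$.
\end{lemma}
\begin{proof}
Extend the branch sets until they partition $V$. Lane systems in the grid lift to $G$ by taking unions of branch sets, so we may assume that $G$ is the grid. By symmetry, $h$ lies in its left half, which we take as $Z$. Divide the right half into $t$ blocks of $n+1$ columns, and let $y_s$ be the vertex in row $n$ of the first column of block $s$.

Given $f$, put $o_s=n-f(s)$. In the first column of block $s$, lane $\ell$ occupies row $\ell+o_s\in[2n-1]$. Thus $y_s$ is in lane $f(s)$, and every lane starts next to $Z$. For $s<t$, we join these positions through the other $n$ columns of block $s$. Lane $\ell$ follows row $\ell+o_s$ to its \emph{turning column}, moves vertically to row $\ell+o_{s+1}$, and follows that row to the next block. Its turning column is the $(n+1-\ell)$-th of the $n$ columns if $o_{s+1}>o_s$, and the $\ell$-th otherwise.

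To check disjointness, let $o_{s+1}>o_s$ and $\ell<\ell'$, so that lane $\ell'$ turns first. Before lane $\ell$ turns, it is in row $\ell+o_s$, while lane $\ell'$ uses only rows numbered at least $\ell'+o_s$. From that turning column onwards, lane $\ell'$ is in row $\ell'+o_{s+1}$, while lane $\ell$ uses only rows numbered at most $\ell+o_{s+1}$. The other case is symmetric.
\end{proof}

For an integer $a\ge2$, let $\Gamma_a$ be the grid of Lemma~\ref{lem:grid} with $n=a^2$ and $t=\lceil a^4\eu^{a+2}\rceil$. It has $\Oh(a^2)$ rows and $\Oh(a^6\eu^a)$ columns. Since $(1-1/a)^{-a^2}\le\eu^{a^2/(a-1)}\le\eu^{a+2}$, Lemma~\ref{lem:lanes} applies with $B=a|V|$ and yields the following.

\begin{corollary}\label{cor:gamma}
If $\Gamma_a$ is a minor of a topology $G$, then for every choice of the hub there is a standard instance $\I$ on $G$ with weights between $1$ and $2a|V|$ and with $\rho(\I)\ge a$.
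\end{corollary}

\begin{theorem}\label{thm:every}
There are constants $c,C>0$ such that the following hold for every topology $G$ and every choice of the hub.
\begin{enumerate}
 \item[(a)] Some standard instance $\I$ on $G$ has $\rho(\I)\ge c\ln\tw(G)$.
 \item[(b)] If $n\ge2$ and $\tw(G)\ge n^{Cn}$, then for every $\varepsilon>0$ some standard instance $\I$ on $G$ with $n$ agents has $\rho(\I)\ge n-\varepsilon$.
\end{enumerate}
\end{theorem}
\begin{proof}
By the grid minor theorem~\cite{RS}, with the bound of Chuzhoy and Tan~\cite{CT}, there is a constant $C_0$ such that every graph of treewidth at least $C_0g^{10}$ has a $g\times g$ grid minor. If $\tw(G)$ is large, $G$ therefore has a $\Gamma_a$ minor with $a=\Omega(\ln\tw(G))$, and Corollary~\ref{cor:gamma} gives (a). The remaining values of $\tw(G)$ are covered by decreasing $c$, since an instance with one agent has $\rho(\I)=1$. For (b), use Lemmas~\ref{lem:grid} and~\ref{lem:lanes} with $a=n-1$, $t=n^{n+2}$, and large $B$.
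\end{proof}

By part (b), on a network of sufficiently large treewidth, no rule has a better worst-case guarantee than giving all orders to one agent. Theorems~\ref{thm:tw} and~\ref{thm:every} together give the dichotomy.

\begin{corollary}\label{cor:dichotomy}
Let $\mathcal{G}$ be any class of topologies. There is a constant $\alpha$ such that every instance with topology in $\mathcal{G}$ has an $\alpha$-MMS allocation if and only if $\mathcal{G}$ has bounded treewidth. The same holds if only standard instances are considered.
\end{corollary}

Rectangular grids exhibit the whole range between the logarithmic and the linear bound.

\begin{corollary}\label{cor:grids}
If $G$ is the $p\times q$ grid with $2\le p\le q$, then $\rho(G)=\Theta(\min\{p,\log q\})$.
\end{corollary}
\begin{proof}
The grid has treewidth $p$ and at most $q^2$ orders. The upper bound follows from Theorem~\ref{thm:tw} and the existence of $\lceil\log_2m\rceil$-MMS allocations~\cite[Theorem~2]{LWZ}. For the lower bound, use Lemmas~\ref{lem:grid} and~\ref{lem:lanes} with $n=2a$ and $t=4a^24^a$. This requires $4a-1$ rows and $2^{\Oh(a)}$ columns.
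\end{proof}

\section{Small Disagreement between Agents}\label{sec:beta}

The hard instances above use agents with very different weights. We now determine how large these differences have to be.

\begin{definition}
An instance has \emph{disagreement at most $\beta$} if $\omega_i(e)\le\beta\,\omega_j(e)$ for all agents $i,j$ and all edges $e$.
\end{definition}

Multiplying one agent's weights by a constant does not change which allocations are $\alpha$-MMS. So it suffices that the condition holds after such a rescaling. The hubs remain arbitrary.

Throughout this section, let $d$ be the shortest-path metric of the weights $\min_i\omega_i(e)$, and let $\mu=\min_i\mu_i$. Then $d\le\dist_i\le\beta d$ for every $i$. By~\eqref{eq:basic}, a minimum spanning tree of $(O,d)$ has weight at most $2n\mu$. We order $O$ by a depth-first traversal of this tree, obtaining a sequence of $d$-length at most $4n\mu$.

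The \emph{mass} $\lambda(v)$ of an order is the sum of its $d$-distances to its at most two neighbors in this sequence. The mass of a set is the sum of the masses of its elements, so $\lambda(O)\le8n\mu$. A \emph{run} of a set $U\subseteq O$ is a maximal non-empty interval contained in $U$. For a non-empty interval $Q$, let $Q^+$ be $Q$ together with its at most two neighbors. We say that a set $X\subseteq O$ \emph{touches} $Q$ if it meets $Q^+$. The $d$-length of $Q^+$ is at most $\lambda(Q)$, so a detour along $Q^+$ and back gives
\begin{equation}\label{eq:detour}
 \cost_i(X\cup Q)\le\cost_i(X)+\beta\lambda(Q)\qquad\text{whenever $X$ touches $Q$.}
\end{equation}

\subsection{A Polynomial-Time Algorithm}

Covering \emph{all} orders by the agents' own bundles can take about $\log m$ bundles per agent. The next lemma lets us stop as soon as the uncovered mass is small.

\begin{lemma}\label{lem:complete}
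Let $\kappa\ge1$ and $q_i\ge\mu_i$ for all $i$. Suppose that each agent $i$ is given a set $A_i\subseteq O$ and a closed walk through $h_i$ and $A_i$ of $\omega_i$-length at most $2\kappa q_i$. If the set $U=O\setminus\bigcup_iA_i$ satisfies
\[
 \lambda(U)\le\frac{n\mu}{(\kappa+2)\beta^2},
\]
then we can find in polynomial time an allocation $\pi$ with $\cost_i(\pi_i)\le(\kappa+3)q_i$ for all $i$.
\end{lemma}
\begin{proof}
We attach the uncovered orders to neighboring tours. An agent who is overloaded by this gives up her entire tour, and the released orders are shared among all agents.

Remove duplicates so that the sets $A_i$ are disjoint, and suppose first that $U\ne O$. Assign each run of $U$ to an agent whose set touches it. Let $U_i$ be the union of the runs assigned to $i$. If $\beta\lambda(U_i)\le q_i$, agent $i$ keeps $A_i\cup U_i$, at cost at most $(\kappa+1)q_i$ by~\eqref{eq:detour}. Otherwise she is \emph{overloaded}, and $A_i\cup U_i$ goes into a common pool.

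The walk of an overloaded agent $i$, extended by the detours, lists $A_i\cup U_i$ in a sequence of $d$-length at most $2\kappa q_i+2\lambda(U_i)$. Joining it to the next such sequence adds at most $2r_i\le2q_i$. As $q_i<\beta\lambda(U_i)$, agent $i$ contributes at most $(2\kappa+4)\beta\lambda(U_i)$ in total. Hence the pool can be listed in a sequence of $d$-length at most $(2\kappa+4)\beta\lambda(U)$. If $U=O$, we put all of $O$ into the pool, and the same bound holds.

Cut this sequence into at most $n$ segments by Lemma~\ref{lem:split}, and give at most one to each agent. This costs agent $i$ at most $r_i+(\kappa+2)\beta^2\lambda(U)/n\le r_i+\mu\le2q_i$ in addition.
\end{proof}

\begin{theorem}\label{thm:betaalg}
For instances with disagreement at most $\beta$, on any topology, an $\Oh(\log2\beta)$-MMS allocation can be found in deterministic polynomial time.
\end{theorem}
\begin{proof}
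A minimum spanning tree of $(O,\dist_i)$ gives a listing of $O$ of $\dist_i$-length $L_i\le4n\mu_i$. Lemma~\ref{lem:split} cuts it into at most $n$ parts of cost at most $q_i=r_i+L_i/(2n)$. Thus $\mu_i\le q_i\le3\mu_i$.

Let $k=\Oh(\log2\beta)$ be the least positive integer with $\eu^k\ge8(k+2)\beta^2$. In each of $k$ rounds, every agent in turn takes one of her own parts with the largest uncovered mass. Each turn covers at least a $1/n$ fraction of the remaining mass. At the end, the uncovered mass is at most $8n\mu\eu^{-k}\le n\mu/((k+2)\beta^2)$. Lemma~\ref{lem:complete} with $\kappa=k$ yields a $3(k+3)$-MMS allocation.
\end{proof}

\subsection{The Optimal Guarantee}

With exact minimax partitions, the preceding proof gives a factor of about $2\ln\beta$. After only about $\ln\beta$ rounds, the remaining detours are already cheap on average. To stop there, we have to spread them evenly over the agents.

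\begin{theorem}\label{thm:sharp}
Let $\rho_\beta$ be the supremum of $\rho(\I)$ over all instances with disagreement at most $\beta$. As $\beta\to\infty$,
\[
 \ln\beta-\Oh(\ln\ln\beta)\;\le\;\rho_\beta\;\le\;\ln\beta+\Oh\big(\sqrt{\ln\beta}\,\ln\ln\beta\big).
\]
The lower bound holds for standard instances on grids.
\end{theorem}
\begin{proof}
Corollary~\ref{cor:gamma} with $G=\Gamma_a$ gives an instance with $\rho(\I)\ge a$ and disagreement $\Oh(a^9\eu^a)$. This proves the lower bound.

For the upper bound, let $\beta$ be sufficiently large, and scale all weights by a common factor so that $\mu=1$. Set
\[
 z=\big\lceil\sqrt{3\ln\beta}\,\big\rceil,\qquad k=\lceil\ln\beta+4z\ln\ln\beta\rceil,\qquad\delta=\eu^{-z},\qquad\theta=\frac1{\beta k^{z+1}} .
\]
For large $\beta$ we have $\ln\beta+z\le k\le2\ln\beta$ and
\begin{equation}\label{eq:params}
 \eu^k\ge384\,\eu^{5+2z}k^{2z+3}\beta,\qquad\delta^z\le\beta^{-3},\qquad80(k+8)k^z\le\beta .
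\end{equation}
We construct sets $A_i$ with $\cost_i(A_i)\le(k+6)\mu_i$ that leave mass at most $n/((k+8)\beta^2)$ uncovered. Lemma~\ref{lem:complete} then gives a $(k+9)$-MMS allocation.

\medskip\noindent\textbf{Routes and windows.}
Fix for each agent $i$ a partition of $O$ into $n$ possibly empty sets of cost at most $\mu_i$, called her \emph{routes}. We regard these as $n^2$ distinct objects, even if some coincide as sets. For an interval $W$, let $b_i(W)$ be the minimum of $k$ and the number of routes of agent $i$ that meet $W$. If $\sum_ib_i(O)<4n$, some agent has at most three non-empty routes, and giving her all orders is $3$-MMS. So assume otherwise.

Scan $O$ from left to right and cut it into \emph{windows}, closing a window $W$ as soon as $\sum_ib_i(W)\ge4n$. Such a window is \emph{full}. The first window is full, and only the last can fail to be. One order raises the sum by at most $n$, so every window has $\sum_ib_i(W)<5n$.

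For each window $W$ and agent $i$, keep $b_i(W)$ of her routes that meet $W$, and delete the orders of $W$ from her other routes. Only agents with $b_i(W)=k$ delete anything in $W$, and there are at most $5n/k$ of them. From now on, routes are these trimmed sets. They satisfy:
\begin{enumerate}
 \item[(R1)] every window meets at most $k$ routes of each agent;
 \item[(R2)] every full window meets at least $4n$ routes;
 \item[(R3)] every order lies in at least $(1-5/k)n$ routes.
\end{enumerate}

\noindent\textbf{Random rounds.}
In each of $k$ rounds, every agent picks one of her $n$ routes uniformly at random, with all picks independent. If a set meets $c_i$ routes of agent $i$, then all picks of a given round miss it with probability $\prod_i(1-c_i/n)\le\exp(-\sum_ic_i/n)$.

For each set $S$ of exactly $z$ rounds, let $U_S$ be the set of orders that lie in no route picked in a round \emph{outside} $S$. There are at most $k^z$ such sets $S$. By (R3), an order lies in $U_S$ with probability at most $\eu^{-(1-5/k)(k-z)}\le\eu^{5+z-k}$. Thus $Y=\sum_S\lambda(U_S)$ has expectation at most $8nk^z\eu^{5+z-k}$. By Markov's inequality and~\eqref{eq:params}, with probability at least $1/2$,
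\begin{equation}\label{eq:good}
 Y\le\frac{\delta\theta n}{24k^2}.
\end{equation}

An \emph{$S$-gap} is a run of $U_S$. Gaps belonging to different sets $S$ are counted separately, so the total mass of all gaps is $Y$. A gap is \emph{wide} if it contains a full window. Any other gap is \emph{long} if its mass exceeds $1/\beta$, and \emph{short} otherwise.

The \emph{$S$-load} of a route is the total mass of the short $S$-gaps that it touches. The route is \emph{$S$-heavy} if its $S$-load exceeds $\theta$. The $S$-gaps and the $S$-heavy routes depend only on the rounds outside $S$.

A short gap $Q$ meets at most two windows, so $Q^+$ meets at most four. By (R1), at most $4k$ routes of each agent touch $Q$. Therefore the loads of one agent's routes, summed over all $S$, total at most $4kY$.

\medskip\noindent\textbf{The sets $A_i$.}
When~\eqref{eq:good} holds, we form $A_i$ from three parts.
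\begin{enumerate}
 \item[(A)] Agent $i$ takes the routes that she picked. For each such route $R$, and each $S$ for which $R$ is not $S$-heavy, she also takes all short $S$-gaps that $R$ touches. By~\eqref{eq:detour}, this costs at most $k\mu_i+k\cdot k^z\beta\theta=k\mu_i+1$.

 \item[(B)] By Lemma~\ref{lem:split}, each long gap $Q$ can be cut into at most $\lceil\beta\lambda(Q)\rceil\le2\beta\lambda(Q)$ segments of $d$-length at most $1/\beta$. There are at most $2\beta Y\le n$ segments in all. We assign them to distinct agents. This costs agent $i$ at most $\mu_i+1$.

 \item[(C)] Consider a set $S$ and an $S$-heavy route $R$ of agent $i$, whether picked or not, with $S$-load $\ell$. Group the short $S$-gaps that $R$ touches greedily into \emph{packets} of mass at most $2/\beta$, all but at most one of which have mass at least $1/\beta$. This produces at most $1+\beta\ell\le2\ell/\theta$ packets. Over all $S$ and $R$, agent $i$ has at most $8kY/\theta\le\delta n/(3k)$ packets. If she has any, she takes one uniformly at random, independently of the other agents. By~\eqref{eq:detour} applied to the packet's route, this costs at most $\mu_i+2$.
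\end{enumerate}
Since $\mu_i\ge1$, we have $\cost_i(A_i)\le(k+6)\mu_i$.

\begin{claim}\label{clm:miss}
For each order $v$, the probability that~\eqref{eq:good} holds and $v\notin\bigcup_iA_i$ is at most $5k^z\beta^{-3}$.
\end{claim}
\begin{claimproof}
We first bound the probabilities of two events, without conditioning on~\eqref{eq:good}.

Let $E_1$ be the event that $v$ lies in a wide gap. Such a gap contains a full window that is either the window of $v$ or one of its two neighbors. By (R2), a given full window is contained in a given $U_S$ with probability at most $\eu^{-4(k-z)}\le\beta^{-3}$. So $\Pr[E_1]\le3k^z\beta^{-3}$.

Let $E_2$ be the event that, for some $S$, the order $v$ lies in a short $S$-gap that is touched by fewer than $\delta n$ $S$-heavy routes, and every round in $S$ picks at least one of these routes. Fix $S$ and condition on the rounds outside $S$. This determines the gap and the $S$-heavy routes touching it. Each round in $S$ picks one of them with probability at most $\delta$, independently of the other rounds. So $\Pr[E_2]\le k^z\delta^z\le k^z\beta^{-3}$.

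Now fix an outcome of all rounds in which~\eqref{eq:good} holds, neither $E_1$ nor $E_2$ occurs, and $v$ lies in no picked route. Say that a round \emph{hits} a set if one of its picks meets the set. Let $J$ be a maximal interval that contains $v$ and is hit by fewer than $z$ rounds. If $J=O$, then $U_S=O$ for some $S$, and $E_1$ occurs. So $J$ has a neighbor $u$, and at least $z$ rounds hit $J\cup\{u\}$. Let $S$ consist of $z$ of these rounds, including all rounds that hit $J$. Then $J\subseteq U_S$, so $J$ is contained in an $S$-gap $Q$. Since $J\cup\{u\}\subseteq Q^+$, every round in $S$ picks a route that touches $Q$.

The gap $Q$ is not wide. If it is long, it is covered in (B). If it is short and some picked route touching it is not $S$-heavy, it is covered in (A). In the remaining case, since $E_2$ does not occur, $Q$ is touched by at least $\delta n$ $S$-heavy routes. If $c_i$ of these belong to agent $i$, then $Q$ lies in $c_i$ of her at most $\delta n/(3k)$ packets. Hence (C) fails to cover $Q$ with probability at most
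\[
 \exp\Big(-\sum_i\frac{3kc_i}{\delta n}\Big)\le\eu^{-3k}\le\beta^{-3}.
\]
Adding the three bounds proves the claim.
\end{claimproof}

By Claim~\ref{clm:miss}, the expected uncovered mass conditioned on~\eqref{eq:good} is at most $10k^z\beta^{-3}\cdot8n$. By~\eqref{eq:params}, this is at most $n/((k+8)\beta^2)$. Some outcome therefore satisfies the hypothesis of Lemma~\ref{lem:complete} with $\kappa=k+6$ and $q_i=\mu_i$, which finishes the proof.
\end{proof}

\section{Direction-Dependent Costs}

Our upper bounds use the fact that an agent can retrace an edge at the same cost. Suppose instead that each agent assigns a separate positive weight to each direction of each edge, and that the length of a walk is measured in its direction of travel. Then bounded treewidth no longer suffices.

\begin{proposition}\label{prop:directed}
With direction-dependent weights, for every $n\ge2$ and $\varepsilon>0$ there is a standard instance $\I$ with $n$ agents, on a planar topology of treewidth at most three, with $\rho(\I)\ge n-\varepsilon$.
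\end{proposition}
\begin{proof}
For each string $x$ over $[n]$ of length at most $n$, we define a graph $G_x$ with terminals $s_x$ and $t_x$. If $|x|=n$, then $G_x$ is the edge $s_xt_x$. Otherwise, it consists of $G_{x1},\dots,G_{xn}$, two new vertices $s_x,t_x$, the edges $s_xs_{xj}$ and $t_{xj}t_x$ for $j\in[n]$, and the edges $t_{xj}s_{x(j+1)}$ for $j<n$. The topology is $G_\emptyset$ together with a hub $h$ adjacent to both terminals.

The terminals $s_{x1},t_{x1},\dots,s_{xn},t_{xn}$ can be drawn on a line, with $s_x$ above it and $t_x$ below it. By induction, $G_x$ is planar with both terminals on the outer face. For the treewidth, form a path of bags, each consisting of $s_x$, $t_x$, and two consecutive terminals on this line. Attach the decomposition of $G_{xj}$ to the bag containing $s_{xj}$ and $t_{xj}$. Adding $h$ preserves planarity and needs only the bag $\{h,s_\emptyset,t_\emptyset\}$.

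The following arcs are \emph{cheap} for agent $i$ and have weight $1$:
\begin{itemize}
 \item $h\to s_\emptyset$, and $s_x\to t_x$ for $|x|=n$;
 \item for $|x|=i-1$, all arcs $s_x\to s_{xj}$ and $t_{xj}\to t_x$;
 \item for every other $x$ with $|x|<n$, the arcs $s_x\to s_{x1}$, $t_{xj}\to s_{x(j+1)}$ for $j<n$, and $t_{xn}\to t_x$.
\end{itemize}
All other arcs have weight $2B$. For each $j\in[n]$, consider the cheap path from $h$ to $t_\emptyset$ that enters $G_{xj}$ at every $x$ of length $i-1$. These $n$ paths cover $V$, and each can be closed by the arc $t_\emptyset\to h$. So $\mu_i\le B+|V|$.

List $h$ first, and then list each $G_x$ recursively as $s_x,G_{x1},\dots,G_{xn},t_x$. All cheap arcs point forward in this list. If $|x|=i-1$, the only cheap arc of agent $i$ leaving $G_{xj}$ goes to $t_x$. Hence none of her cheap paths meets two of $G_{x1},\dots,G_{xn}$, and a closed walk meeting all of them traverses expensive arcs at least $n$ times.

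Suppose that every agent pays less than $nB$. Then we can choose $x_1,\dots,x_n$ successively so that the bundle of agent $i$ avoids $G_{x_1\dots x_i}$. Nobody services $s_{x_1\dots x_n}$, a contradiction. Thus $\rho(\I)\ge nB/(B+|V|)$, and we take $B$ large.
\end{proof}

\section{Concluding Remarks}

For workers with arbitrary symmetric travel costs, treewidth decides whether a class of networks supports a constant approximation of the minimax share. On unrestricted networks, the optimal guarantee is asymptotically the natural logarithm of the workers' disagreement.

Several questions remain. The worst-case factor for treewidth $w$ lies between $w$ and $w+5$, and we do not know its exact value even for trees. We also do not know whether the leading constant in Theorem~\ref{thm:sharp} can be attained in polynomial time. Finally, it is open which classes of networks admit a constant guarantee under direction-dependent costs.

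\begin{thebibliography}{99}\small

\bibitem{BP} A.~Becker and A.~Paul. A framework for vehicle routing approximation schemes in trees. In \emph{WADS}, 2019.

\bibitem{Bod} H.~L. Bodlaender. A linear-time algorithm for finding tree-decompositions of small treewidth. \emph{SIAM Journal on Computing}, 25(6), 1996.

\bibitem{BCL} S.~Bouveret, K.~Cechl\'arov\'a, and J.~Lesca. Chore division on a graph. arXiv:1812.01856, 2018.

\bibitem{CT} J.~Chuzhoy and Z.~Tan. Towards tight(er) bounds for the excluded grid theorem. \emph{Journal of Combinatorial Theory, Series B}, 146, 2021.

\bibitem{DS} L.~E. Dubins and E.~H. Spanier. How to cut a cake fairly. \emph{American Mathematical Monthly}, 68(1), 1961.

\bibitem{EG} T.~Ezra and T.~Garbuz. Improved impossibility bounds for maximin share allocations. arXiv:2609.15085, 2026.

\bibitem{Feige} U.~Feige. A threshold of $\ln n$ for approximating set cover. \emph{Journal of the ACM}, 45(4), 1998.

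\bibitem{FHK} G.~N. Frederickson, M.~S. Hecht, and C.~E. Kim. Approximation algorithms for some routing problems. \emph{SIAM Journal on Computing}, 7(2), 1978.

\bibitem{GMNR} I.~L. G{\o}rtz, M.~Molinaro, V.~Nagarajan, and R.~Ravi. Capacitated vehicle routing with nonuniform speeds. \emph{Mathematics of Operations Research}, 41(1), 2016.

\bibitem{HNW} H.~Hosseini, S.~Narang, and T.~W\k{a}s. Fair distribution of delivery orders. In \emph{IJCAI}, 2024. arXiv:2305.00040.

\bibitem{HS} H.~Hosseini and \v{S}.~Schierreich. The algorithmic landscape of fair and efficient distribution of delivery orders in the gig economy. arXiv:2503.16002, 2025.

\bibitem{HSH} X.~Huang and E.~Segal-Halevi. A reduction from chores allocation to job scheduling. In \emph{EC}, 2023.

\bibitem{JLNRS} L.~Jia, G.~Lin, G.~Noubir, R.~Rajaraman, and R.~Sundaram. Universal approximations for TSP, Steiner tree, and set cover. In \emph{STOC}, 2005.

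\bibitem{LWZ} B.~Li, F.~Wang, and Y.~Zhou. Fair allocation of indivisible chores: Beyond additive costs. In \emph{NeurIPS}, 2023. arXiv:2205.10520.

\bibitem{LLMW} Haolong Li, Z.~Lin, H.~Miao, and X.~Wu. MMS allocation for chores with online agent arrivals. arXiv:2609.10960, 2026.

\bibitem{Li} Hong Li. Improved approximations for vehicle routing with nonuniform speeds. arXiv:2610.12195, 2026.

\bibitem{RS} N.~Robertson and P.~D. Seymour. Graph minors. V. Excluding a planar graph. \emph{Journal of Combinatorial Theory, Series B}, 41(1), 1986.

\bibitem{WL} F.~Wang and B.~Li. Fair surveillance assignment problem. In \emph{The Web Conference}, 2024.

\bibitem{XQH} M.~Xiao, G.~Qiu, and S.~Huang. MMS allocations of chores with connectivity constraints: New methods and new results. arXiv:2302.13224, 2023.

\end{thebibliography}
\end{document}
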